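# How Close Can Federated TD Learning Get to the Virtual MDP?

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated temporal difference (TD) learning in heterogeneous environments is often analyzed through a virtual MDP, whose kernel is the average of the agents' kernels. Existing guarantees place the iterates in a ball around the TD fixed point of this MDP. We ask: *How small can any algorithm make that ball?* Consider $N$ agents, each observing $m$ transitions of a chain with $n$ states and restart time $\tau$, whose kernels agree entrywise up to a factor $1+\epsilon$. We prove three results.

1. When $Nm\le n/(\tau\log n)$, the minimax error has a floor of order $\min\{1,\epsilon^2\tau\}$, and plain averaging attains it.
2. When $N=n^a$ and $m=n^b$ with $a+b>1$ and $0<b<1$, the floor has order $\epsilon^{\lceil(1+a)/(1-b)\rceil}$, away from the jumps of the exponent.
3. With polynomially many agents, the floor vanishes if and only if $Nm\gg n/\log n$ and each agent has $n^{1-o(1)}$ samples.

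The lower bounds hold with a single feature, a known reward, and unlimited communication.

## 1 Introduction

In federated reinforcement learning (FRL), agents gather experience in their own environments and combine it through a server. When the environments differ, one must say which environment is being learned. A common answer is the MDP obtained by averaging the transition kernels (Jin et al., 2022). H. Wang et al. (2024) call it the *virtual MDP* and build their analysis of `FedTD`(0) with linear function approximation around it. They show that the algorithm approaches the virtual TD fixed point $\theta^*$ with an $N$-fold speedup. Their bound leaves a mean squared error floor of order $n\epsilon$, where $n$ is the number of states and $\epsilon$ is the heterogeneity level.

**Motivation and Scope.** That work also shows that a deterministic version of `FedTD`(0) is biased relative to each agent's own fixed point. This is to be expected, since one parameter cannot equal several distinct targets. It does not explain a floor around $\theta^*$, which is a single point determined by the agents' kernels.

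Indeed, if the server could query agents at states of its choice, it could simulate the virtual chain by consulting a random agent at each step. There would then be no floor. With trajectory data, the server can switch from one agent to another only at a state that both have visited, and such states may be rare in a large state space. This leads to our question: *Is the floor around the virtual fixed point caused by the algorithm, or by the data?*

### 1.1 Our Contributions

1. **A floor for every algorithm.** Theorem 1 gives a lower bound of order $\min\{1,\epsilon^2\tau\}/(1-\gamma)$, which persists until the agents have jointly collected about $n/(\tau\log n)$ samples. In the hard instances, all agents have exactly the same TD fixed point.

2. **Optimality of averaging.** Theorem 3 matches this floor in $\epsilon$ and $\tau$, with a linear speedup and no dependence on $n$. The mean squared floor can therefore be improved from order $n\epsilon$ to order $\epsilon^4\tau^2$, and no further in this regime.

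3. **A staircase of floors.** Theorem 2 shows that an error of order $\epsilon^k$ remains while $Nm^k\le(n/4)^{k-1}$. Theorem 4 gives a debiased estimator that matches every step.

4. **An exact learnability threshold.** For polynomially many agents, Theorem 5 gives necessary and sufficient conditions for consistent estimation of $\theta^*$.

### 1.2 Related Work

1. **Heterogeneous FRL.** The averaged MDP is the learning target for tabular federated Q-learning in Jin et al. (2022) and L. Wang et al. (2025). These works assume known kernels or a generative model, and have no floor. With function approximation, Mangold et al. (2024) and Zhu et al. (2025) remove the bias caused by local steps. Their methods converge to the root of the averaged TD direction, which in general differs from $\theta^*$. Naskar et al. (2025) bound the mean squared gap to each agent's fixed point by $O(\epsilon^2)$, with constants that grow with $n$. Zhang and Azizan (2025) and Labbi et al. (2026) learn personalized parameters instead. We know of no earlier algorithm-independent lower bound on the floor around $\theta^*$.

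2. **Estimation over large alphabets.** We use the moment-matching and polynomial-approximation methods behind $n/\log n$ thresholds (Valiant and Valiant, 2011; Wu and Yang, 2016; Orlitsky et al., 2016). The closest applications are one-step problems. Ma et al. (2022) treat bandit off-policy evaluation. Zeng et al. (2024) prove a lower bound of this type for treatment effects with discrete covariates. Our problem adds two elements: the target combines many consecutive transitions, and the number of data sources may grow with $n$. Trading bias for higher-order sample coincidences is an idea from Robins et al. (2008); see also Kong and Valiant (2018).

3. **Hard instances.** Hiding a small model behind randomly named states is a technique from offline RL lower bounds (Foster et al., 2022; Jia et al., 2024). The fact that a random mixture of fair games can be unfair is Parrondo's effect (Harmer and Abbott, 1999). Our first construction makes the sign of this effect statistically undetectable.

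## 2 Model and Problem Formulation

Under a fixed policy, agent $i\in[N]$ follows a Markov kernel $P_i$ on a finite set $\mathcal S$, where $N\ge2$. The agents start at a state $s_0$ and independently observe $m$ transitions each. For `FedTD`(0), $m$ is the number of rounds times the number of local steps.

The virtual kernel is $\bar P=\frac1N\sum_iP_i$. Let $\pi_i$ and $\bar\pi$ be the stationary distributions, and let $\bar D=\operatorname{diag}(\bar\pi)$.

**Assumption 1 (Kernel Heterogeneity).** For some $\epsilon\in(0,1]$, we have $P_i\le(1+\epsilon)P_j$ entrywise for all $i,j$.

**Assumption 2 (Restarts).** Each $P_i$ is irreducible, and for some $\tau\ge2$ we have $P_i(s,s_0)\ge1/\tau$ for all $i,s$.

**Assumption 3 (Rewards and Features).** The agents share a reward $R:\mathcal S\to[-1,1]$. The feature matrix $\Phi$ has at most $d$ columns, its rows satisfy $\|\phi(s)\|\le1$, and $\lambda_{\min}(\Phi^\top\bar D\Phi)\ge\omega$ for some $\omega\in(0,1]$.

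Assumption 1 is equivalent to Assumption 1 of H. Wang et al. (2024). Assumption 2 makes every chain, including the virtual one, contract in total variation by the factor $\beta\triangleq1-1/\tau$. Our lower bounds remain valid for any larger class of instances.

**The virtual fixed point.** Define the stationary transition laws $F_i(s,s')=\pi_i(s)P_i(s,s')$ and $\bar F(s,s')=\bar\pi(s)\bar P(s,s')$. For a discount factor $\gamma\in(0,1)$, the virtual fixed point solves $\bar A\theta^*=\bar b$, where
$$\bar A=\mathbb E_{\bar F}\big[\phi(s)(\phi(s)-\gamma\phi(s'))^\top\big],\qquad \bar b=\mathbb E_{\bar F}\big[R(s)\phi(s)\big].$$
Write $\bar g(\theta)=\bar b-\bar A\theta$. Using $F_i$ in place of $\bar F$ defines $\bar g_i$ and $\theta_i^*$. With $\nu=(1-\gamma)\omega$, we have $\theta^\top\bar A\theta\ge\nu\|\theta\|^2$ (H. Wang et al., 2024, Lemma 3). Hence $\|\theta^*\|\le1/\nu$.

**Objective.** We study the minimax error
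$$\mathfrak R(n,N,m)=\inf_{\hat\theta}\ \sup\ \mathbb E\big\|\Phi(\hat\theta-\theta^*)\big\|_{\bar D}.$$
The supremum is over instances with at most $n$ states that satisfy Assumptions 1–3. The estimator may be randomized. It sees all trajectories, along with $\mathcal S$, $s_0$, $R$, $\Phi$ and the parameters of the class. Unless stated otherwise, $c$ and $C$ denote positive absolute constants.

## 3 Limits of Heterogeneous Federated RL

Our first lower bound depends on the total number of samples.

**Theorem 1 (Heterogeneity Floor).**

(a) If $n\ge C\tau^2$, then
$$\mathfrak R\ \ge\ \frac{c}{1-\gamma}\,\min\{1,\epsilon^2\tau\}\,\min\Big\{1,\frac{n}{\tau Nm\log n}\Big\}.$$
This holds even among instances with $\phi\equiv1$ and $\theta_1^*=\dots=\theta_N^*=0$.

(b) If $n\ge3$ and $m\ge\tau$, then $\mathfrak R\ge\frac{c}{1-\gamma}\sqrt{\tau/(Nm)}$.

Part (b) is the usual sampling error. Part (a) leaves open the possibility that adding agents removes the floor. The next result limits what they can do.

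**Theorem 2 (Higher-Order Floors).** Let $n\ge10$ and let $k\ge2$ be an integer. If $Nm^k\le(n/4)^{k-1}$, then, even with $\phi\equiv1$,
$$\mathfrak R\ \ge\ \frac{1}{24(1-\gamma)}\Big(\frac{\epsilon}{12}\Big)^k .$$

**Discussion.** To get below the $k$-th floor, each agent needs $m>(n/4)^{1-1/k}N^{-1/k}$ samples. Collaboration reduces this requirement by a factor of only $N^{1/k}$.

Neither floor is an artifact of poor features. When $\phi\equiv1$, the exact virtual value function satisfies $|\bar V(s)-\theta^*|\le2\sum_t\beta^t=2\tau$ for all $s$. Both bounds therefore apply to the estimation of $\bar V(s_0)$ after subtracting $2\tau$, a loss that is negligible as $\gamma\to1$.

## 4 Federated Estimators

Both of our estimators first compute estimates $\hat A,\hat b$, and then return
$$\hat\theta\in\arg\min_{\|\theta\|\le1/\nu}\|\hat A\theta-\hat b\|.$$
On this ball, the empirical and true residual norms differ by at most $\|\hat b-\bar b\|+\|\hat A-\bar A\|/\nu$. The ball contains $\theta^*$, so
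$$\|\Phi(\hat\theta-\theta^*)\|_{\bar D}\le\|\hat\theta-\theta^*\|\le\frac2\nu\min\Big\{1,\ \|\hat b-\bar b\|+\frac{\|\hat A-\bar A\|}{\nu}\Big\}.\tag{1}$$
It thus suffices to estimate $\mathbb E_{\bar F}\,g$ for bounded functions $g(s,s')$.

### 4.1 Averaging

**Proposition 1 (Steady-State Mismatch).** We have $\|\bar F-\frac1N\sum_iF_i\|_1\le16\epsilon^2\tau$. Consequently,
$$\Big\|\bar g(\theta)-\frac1N\sum_i\bar g_i(\theta)\Big\|\le16\epsilon^2\tau\,(1+2\|\theta\|).$$

The corresponding bound in H. Wang et al. (2024, Lemma 2) has order $n\epsilon$.

In the *averaging estimator*, each agent forms empirical versions of $\bar A$ and $\bar b$ from the second half of its trajectory. The server averages them in one round of communication.

**Theorem 3 (Averaging).** If $m\ge2\tau\log N$, the averaging estimator has expected error at most
$$\frac{C}{\nu^2}\min\Big\{1,\ \epsilon^2\tau+\sqrt{\frac{\tau}{Nm}}\Big\}.$$

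### 4.2 Debiasing

At each state, pooled data weights the agents by how often they visit it, whereas $\bar P$ weights them equally. We undo this weighting with a series expansion.

For a trajectory $(S_t)$ of agent $i$, define
$$p_{i,t}(s)=\mathbb P(S_t=s,\ S_1,\dots,S_t\ne s_0),\qquad p_t=\frac1N\sum_ip_{i,t},\qquad x_{i,t}(s)=\frac{p_{i,t}(s)}{p_t(s)},$$
with $0/0=1$. By Assumption 1, $x_{i,t}(s)\in[1/\kappa_t,\kappa_t]$, where $\kappa_t=(1+\epsilon)^t$. The *blocks of degree $r$ at time $t$* are the matrices
$$B_{t,r}(s,s')=\frac1N\sum_ix_{i,t}(s)^{r+1}P_i(s,s'),\qquad B'_{t,r}(s,s')=(B_{t,r}\mathbf 1)(s)\,B_{t,0}(s,s').$$
The matrix $B_t\triangleq B_{t,0}$ is stochastic. Set $E_{t,0}=B_t$, and for $j\ge1$ set
$$E_{t,j}=\sum_{r=0}^j\binom jr(-1)^r\kappa_t^{-r-1}\,(B_{t,r}-B'_{t,r}).$$

For matrices $W_0,\dots,W_t$ and a function $|g|\le1$, write
$$\langle W_0,\dots,W_t\rangle_g=\sum_{s_1,\dots,s_t\ne s_0}\ \sum_{s_{t+1}}g(s_t,s_{t+1})\prod_{u=0}^tW_u(s_u,s_{u+1}).$$
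Let $z(g)=\sum_{t\ge0}\langle\bar P,\dots,\bar P\rangle_g$, where term $t$ has $t+1$ factors. The excursion formula for stationary distributions gives $\mathbb E_{\bar F}\,g=z(g)/z(1)$, and $z(1)\ge1$.

**Lemma 1 (Truncation).** For integers $\ell\ge0$ and $k\ge2$, let
$$z^{\ell,k}(g)=\sum_{t<\ell}\ \sum_{j_0+\dots+j_t\le k-2}\langle E_{0,j_0},\dots,E_{t,j_t}\rangle_g .$$
Then $|z(g)-z^{\ell,k}(g)|\le e_{\ell,k}$, for a number $e_{\ell,k}$ that depends only on $(\ell,k,\epsilon,\tau)$. The quantity $e_k=\inf_\ell e_{\ell,k}$ satisfies $e_k\le C_{k,\tau}\epsilon^k$. Moreover, $e_k\to0$ as $k\to\infty$ for fixed $\epsilon$ and $\tau$.

Most states may be absent from the data. The following signed weights compensate for them.

**Lemma 2 (Count Weights).** For every $\lambda>0$ there is a function $\psi$ on the nonnegative integers, with $\psi(0)=0$, that has the following property. For $Y\sim\mathrm{Poi}(\Lambda)$, define
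$$w(\Lambda)=\mathbb E\psi(Y),\qquad v(\Lambda)=\operatorname{Var}\psi(Y)+\mathbb E[\psi(Y)^2/Y;\ Y\ge1].$$
Then, for all $\Lambda\ge0$,
$$|1-w(\Lambda)|\le C\min\{1,\lambda/\Lambda\},\qquad v(\Lambda)\le\frac{Ce^{C/\lambda}}{\lambda+\Lambda}.$$

Suppose each $W_u$ is a block at time $u$. We estimate $\langle W_0,\dots,W_t\rangle_g$ as follows, with $m_0$ and $\lambda$ specified in Appendix E.3.

1. Cut each trajectory at its visits to $s_0$. This gives i.i.d. excursions for each agent. A *batch* takes an independent $\mathrm{Poi}(m_0)$ number of unused excursions from each agent.
2. Given a batch, a time $u$ and a state $s$, let $Y(i,s')$ count the excursions of agent $i$ whose $(u+1)$-th transition is $s\to s'$. Let $Y=\sum_{i,s'}Y(i,s')$. Set $\hat q(i,s')=\psi(Y)Y(i,s')/Y$, or zero if $Y=0$. Set $\hat q(i)=\sum_{s'}\hat q(i,s')$.
3. Using $r+1$ batches, set $\hat B_{u,r}(s,s')=\sum_i\hat q_0(i,s')\prod_{j=1}^rN\hat q_j(i)$. To estimate $B'_{u,r}$, multiply the row sums of $\hat B_{u,r}$ by the rows of an independent copy of $\hat B_{u,0}$.
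4. Return $\langle\hat W_0,\dots,\hat W_t\rangle_g$, using separate batches for separate blocks.

Applying this procedure to every product in $z^{\ell,k}$ gives the next result.

**Theorem 4 (Debiasing).** Fix $k\ge2$, $\eta>0$ and $(\epsilon,\tau,\gamma,\omega,d)$. Let $n\to\infty$ with $N\le n^{1/\eta}$, $m\ge n^\eta$, and
$$\frac{Nm\log n}{n}\to\infty,\qquad Nm\,\min\{1,m/n\}^{k-2}\ge n^\eta .$$
Then $\limsup\mathfrak R\le12d\,e_k/\nu^2$.

## 5 Main Result and Analysis

**Theorem 5 (Main Result).**

(a) If $n\ge C\tau^2$ and $2\tau\log N\le m\le n/(\tau N\log n)$, then
$$\mathfrak R\asymp\min\Big\{1,\ \epsilon^2\tau+\sqrt{\frac{\tau}{Nm}}\Big\},$$
with constants that depend only on $\gamma$ and $\omega$.

(b) Fix $(\epsilon,\tau,\gamma,\omega,d)$ and let $n\to\infty$. Suppose $N=n^{a+o(1)}$ and $m=n^{b+o(1)}$, where $0<b<1$, $a+b>1$, and $(1+a)/(1-b)$ is not an integer. Then
$$c_k\epsilon^k\le\liminf\mathfrak R\le\limsup\mathfrak R\le C_k\epsilon^k,\qquad k=\Big\lceil\frac{1+a}{1-b}\Big\rceil .$$
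The positive constants $c_k,C_k$ depend only on $(k,\tau,\gamma,\omega,d)$.

(c) Fix the same parameters and let $n\to\infty$ with $N\le n^{O(1)}$. Then $\mathfrak R\to0$ if and only if
$$\frac{Nm\log n}{n}\to\infty\qquad\text{and}\qquad m\ge n^{1-o(1)}.$$

*Proof.* Part (a) combines Theorems 1 and 3.

For (b), we have $(k-1)(1-b)<1+a<k(1-b)$. The right inequality gives $Nm^k\le(n/4)^{k-1}$ for large $n$, so Theorem 2 applies. The left inequality shows that $Nm(m/n)^{k-2}$ grows polynomially, so Theorem 4 and Lemma 1 apply.

For (c), suppose first that $Nm\log n/n$ is bounded along a subsequence. Then Theorem 1(a) keeps $\mathfrak R$ away from zero along it. If instead $m\le n^{1-\eta}$ along a subsequence, Theorem 2 does the same with a large fixed $k$. Conversely, if both conditions hold, then Theorem 4 applies for every $k$, and $e_k\to0$. ∎

**Discussion.** Part (a) covers the regime that motivates function approximation, in which states far outnumber samples. Let $\theta^\circ$ be the root of $\frac1N\sum_i\bar g_i$. This is the limit of mean-path `FedTD`(0) with one local step, and it is the target of Mangold et al. (2024) and Zhu et al. (2025). Proposition 1 gives
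$$\nu\|\theta^\circ-\theta^*\|\le16\epsilon^2\tau(1+2\|\theta^\circ\|).$$
Hence $\|\theta^\circ-\theta^*\|\le96\epsilon^2\tau/\nu^2$ whenever $64\epsilon^2\tau\le\nu$. In this regime, the bias of $\theta^\circ$ already has the best possible order in $\epsilon$ and $\tau$.

Parts (b) and (c) show that the total sample size does not determine what can be learned. For example, $n$ agents with $n^{0.4}$ samples each hold $n^{1.4}$ samples in total, yet they face a floor of order $\epsilon^4$. Two agents with $n/\sqrt{\log n}$ samples each face no floor.

### 5.1 Main Technical Challenges and Overview of the Analysis

**Challenges.** One transition carries only $O(\epsilon)$ heterogeneity. An effect of size $\epsilon^2\tau$ must therefore accumulate along a long path, and the whole path must stay hidden. Random state names hide it only until states begin to repeat, which happens after about $\sqrt n$ samples. On the algorithmic side, we must multiply estimated kernels in which almost no row need be accurate.

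**Proof Sketch.** For Theorem 1, we build many disjoint copies of a game that is fair for each agent but unfair for the virtual chain. A copy played once reveals nothing about its sign. Moment matching then ensures that the repeated copies reveal almost nothing about the overall sign.

For Theorem 2, every agent receives its own hidden parameters. The two hypotheses generate identical data until a single agent repeats a copy $k$ times.

For Theorem 4, we control the variance of the whole product without requiring accurate rows. Each unit of total degree costs a factor $n/m$, which matches the obstruction in Theorem 2.

## 6 Conclusion

With trajectory data and a large state space, a floor around the virtual fixed point is unavoidable. We have determined its order in the heterogeneity level and the sample sizes at which it disappears.

Several points remain open. Our upper bounds use restarts and a common reward. Theorem 5(b) does not cover the boundaries between steps, and its constants are not matched in $k$ or $\tau$. The debiased estimator shares state-indexed counts, so it would be useful to know whether the same accuracy is possible with short messages. Finally, our results concern the virtual target and do not limit personalized learning of the parameters $\theta_i^*$.

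## References

- M. Abramowitz and I. Stegun. *Handbook of Mathematical Functions*. 1964.
- D. Foster, A. Krishnamurthy, D. Simchi-Levi, and Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*, 2022.
- G. Harmer and D. Abbott. Losing strategies can win by Parrondo's paradox. *Nature*, 1999.
- Z. Jia, A. Rakhlin, A. Sekhari, and C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. *COLT*, 2024.
- H. Jin, Y. Peng, W. Yang, S. Wang, and Z. Zhang. Federated reinforcement learning with environment heterogeneity. *AISTATS*, 2022.
- W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.
- S. Labbi, P. Mangold, and E. Moulines. Best of both worlds in federated LSA: Speedup when possible, personalization always. arXiv:2610.11555, 2026.
- C. Ma, B. Zhu, J. Jiao, and M. Wainwright. Minimax off-policy evaluation for multi-armed bandits. *IEEE Trans. Inf. Theory*, 2022.
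- P. Mangold, S. Samsonov, S. Labbi, I. Levin, R. Alami, A. Naumov, and E. Moulines. SCAFFLSA: Taming heterogeneity in federated linear stochastic approximation and TD learning. *NeurIPS*, 2024.
- A. Naskar, G. Thoppe, U. Negi, and V. Gupta. Parameter-free federated TD learning with Markov noise in heterogeneous environments. arXiv:2510.07436, 2025.
- A. Orlitsky, A. T. Suresh, and Y. Wu. Optimal prediction of the number of unseen species. *PNAS*, 2016.
- J. Robins, L. Li, E. Tchetgen Tchetgen, and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2008.
- G. Valiant and P. Valiant. Estimating the unseen: An n/log(n)-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*, 2011.
- H. Wang, A. Mitra, H. Hassani, G. J. Pappas, and J. Anderson. Federated TD learning with linear function approximation under environmental heterogeneity. *TMLR*, 2024. arXiv:2302.02212.
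- L. Wang, P. Yang, and L. Su. On the convergence rates of federated Q-learning across heterogeneous environments. *TMLR*, 2025.
- Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 2016.
- Z. Zeng, S. Balakrishnan, Y. Han, and E. H. Kennedy. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118, 2024.
- C. Zhang and N. Azizan. Personalized collaborative learning with affinity-based variance reduction. arXiv:2510.16232, 2025.
- F. Zhu, A. Mitra, and R. W. Heath. Achieving tighter finite-time rates for heterogeneous federated stochastic approximation under Markovian sampling. arXiv:2504.11645, 2025.

## Appendix A. Auxiliary results for the lower bounds

All hard instances use $\phi\equiv1$. Thus $\theta^*=\bar\pi^\top R/(1-\gamma)$, and the loss is $|\hat\theta-\theta^*|$. The kernels have the form
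$$P_i=(1-\beta)\mathbf 1e_{s_0}^\top+\beta Q_i.$$
Two states $\oplus$ and $\ominus$ are absorbing under $Q_i$ and have rewards $+1$ and $-1$. All other rewards are zero. Put $\delta=\epsilon/(2+\epsilon)\in[\epsilon/3,1/3]$, so that $(1+\delta)/(1-\delta)=1+\epsilon$.

**Lemma 3 (Moment Matching).** There are random pairs $(X,\sigma)$, with $\sigma\in\{\pm1\}$, that have the following properties.

(a) For any integer $L\ge1$: $X\in[1,4L^2]$, $\mathbb EX\le3$, $\mathbb E[\sigma X]\ge1/3$, and $\mathbb E[\sigma X^j]=0$ for $2\le j\le L+1$.

(b) For any integer $L\ge1$: $X\in[1-\delta,1+\delta]$, $\mathbb E\sigma\ge(\epsilon/12)^L$, and $\mathbb E[\sigma X^j]=0$ for $1\le j\le L$.

*Proof.* For distinct positive nodes $x_0,\dots,x_L$, let $l_r=\prod_{j\ne r}x_j/(x_j-x_r)$. Lagrange interpolation at zero gives
$$\sum_rl_rx_r^j=\mathbf 1\{j=0\},\qquad 0\le j\le L.$$
In both parts, set $\sigma=\operatorname{sign}(l_r)$ when $X=x_r$.

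(a) Take $x_0=1$ and $x_r=4r^2$ for $r\ge1$. For $r\ge1$,
$$|l_r|=\frac{1}{4r^2-1}\cdot\frac{2(L!)^2}{(L-r)!\,(L+r)!}\le\frac2{4r^2-1},$$
so $\sum_{r\ge1}|l_r|\le1$. The product formula gives $l_0\ge1$, and $\sum_rl_r=1$ gives $l_0\le2$. Hence $Z=\sum_r|l_r|/x_r$ lies in $[1,3]$. Let $\mathbb P(X=x_r)=|l_r|/(Zx_r)$. Then $\mathbb EX\le3$ and $\mathbb E[\sigma X^j]=Z^{-1}\sum_rl_rx_r^{j-1}$, which gives the stated moments.

(b) Take $x_r=1-\delta+2\delta r/L$, $Z=\sum_r|l_r|$, and $\mathbb P(X=x_r)=|l_r|/Z$. The required moments vanish and $\mathbb E\sigma=1/Z$. Finally,
$$Z\le\Big(\frac{(1+\delta)L}{2\delta}\Big)^L\sum_r\frac1{r!(L-r)!}\le\Big(\frac{e(1+\delta)}{\delta}\Big)^L\le\Big(\frac{12}{\epsilon}\Big)^L.\qquad∎$$

## Appendix B. Proof of Theorem 1

### B.1 A game that is fair for every agent

Let $h$ be the largest odd integer not exceeding $\min\{\tau,\delta^{-2}\}$. It is at least one third of this minimum.

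Toss $2h$ independent signs with mean $z$. Let $G$ be the product of the majority of the first $h$ signs and the majority of the last $h$. Then $\mathbb E_zG=\mu(z)^2$, where $\mu(z)$ is the mean of one majority. The function $\mu$ is odd, and
$$\mu'(z)=C_h(1-z^2)^{(h-1)/2},\qquad C_h=h\,2^{1-h}\binom{h-1}{(h-1)/2}\ge\sqrt{h/2}.$$
Bernoulli's inequality and $h\delta^2\le1$ give $\mu(\delta)\ge\frac56C_h\delta$.

Assign $z_i=\delta$ to $\lceil N/2\rceil$ agents and $z_i=-\delta$ to the others. The average $\bar z$ lies in $[0,\delta/3]$, so $0\le\mu(\bar z)\le C_h\delta/3$. The payoff $f=(\mu(\delta)^2-G)/2\in(-1,1)$ therefore satisfies
$$\mathbb E_{z_i}f=0\ \text{ for all }i,\qquad\mathbb E_{\bar z}f\ge\frac{h\delta^2}{7}\ge\frac{\min\{1,\epsilon^2\tau\}}{189}.\tag{2}$$

### B.2 The instances

A *room* plays this game along layers $0,\dots,2h$. A node in layer $t$ records the running sum of the current half of the tosses. If $t>h$, it also records the first majority. A room has at most $(2h+1)(2h+2)\le12\tau^2$ nodes.

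Use $M=\lfloor(n-3)/(12\tau^2)\rfloor$ rooms. Each layer of each room has its own known set of state names, and an unknown bijection assigns these names to its nodes. Room $j$ also has a weight $X_j$ and a sign $\sigma_j$. Set
$$L=\lceil\log(20M)\rceil,\qquad\lambda=\frac1{64L},\qquad q=\min\Big\{1,\frac{\lambda M}{40Nm}\Big\}.$$
The kernel $Q_i$ acts as follows.

- From $s_0$, it stays at $s_0$ with probability $1-q$. Otherwise it enters layer $0$ of room $j$, chosen with probability proportional to $X_j$.
- Inside a room, it advances one layer by tossing a sign with mean $z_i$.
- From the last layer, it moves to $\oplus$ with probability $(1+\sigma_jf)/2$, and otherwise to $\ominus$.

All states are reachable, and only the tosses depend on $i$. Hence Assumptions 1–3 hold. The virtual chain is the same chain with toss mean $\bar z$.

For any toss mean $z$, the stationary mass of $s_0$ is $(1-\beta)/(1-\beta+\beta q)$. Propagating this mass through the layers shows that the stationary mean reward is
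$$\frac{\beta q}{1-\beta+\beta q}\;\beta^{2h+1}\;\frac{\sum_j\sigma_jX_j}{\sum_jX_j}\;\mathbb E_zf.\tag{3}$$
By (2), $\theta_i^*=0$ for every $i$. The first factor in (3) is at least $\frac14\min\{1,\tau q\}$, and the second is at least $1/32$.

Under the prior $\mathbb P_+$, the pairs $(X_j,\sigma_j)$ are i.i.d. from Lemma 3(a), and the bijections are independent and uniform. The prior $\mathbb P_-$ reverses every $\sigma_j$. Since $n\ge C\tau^2$, we may assume that $M$ exceeds any given absolute constant.

We have $\mathbb EX^2\le12L^2$. By Chebyshev's inequality, with $\mathbb P_+$-probability at least $9/10$, both $\sum_j\sigma_jX_j\ge M/6$ and $\sum_jX_j\le4M$. Also $\tau\lambda M\ge cn/(\tau\log n)$. Combining these facts with (2) and (3) gives
$$\mathbb P_\pm(\pm\theta^*\ge\Delta)\ge\frac9{10},\qquad\Delta=\frac{c}{1-\gamma}\min\{1,\epsilon^2\tau\}\min\Big\{1,\frac n{\tau Nm\log n}\Big\}.\tag{4}$$

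### B.3 The two priors generate similar data

**Step 1: Poisson sampling.** Run the agents one after another. Whenever an agent enters a room, read the room's index from a list that is i.i.d. given $(X_j)$. Truncate this list at an independent $\mathrm{Poi}(\lambda\sum_jX_j)$ length, and declare failure if it runs out.

The expected number of room entries is at most $qNm\le\lambda M/40$. By Markov's inequality, this number exceeds $\lambda M/2$ with probability at most $1/20$. Since $X_j\ge1$, the list is shorter than $\lambda M/2$ with probability at most $4/(\lambda M)\le1/20$. So under either prior, truncation changes the law of the data by at most $1/10$ in total variation.

Given the weights, the truncated list is a uniformly random ordering of independent counts $r_j\sim\mathrm{Poi}(\lambda X_j)$.

**Step 2: A single passage hides the sign.** A passage through a room meets at most one node per layer. If $r_j\le1$, the names observed in room $j$ are therefore independent and uniform, and they are independent of the tosses. The restarts are also independent of the tosses. By (2), a completed passage exits to $\oplus$ with conditional probability $1/2$, whatever the agent and whatever $\sigma_j$.

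It follows that the truncated data can be generated from $(r_j,\ \sigma_j\mathbf 1\{r_j\ge2\})_{j\le M}$ by the same randomized rule under both priors.

**Step 3: Repeated rooms reveal little.** For one room, the total variation distance between the two laws of $(r_j,\sigma_j\mathbf 1\{r_j\ge2\})$ is
$$\sum_{r\ge2}\Big|\mathbb E\Big[\sigma e^{-\lambda X}\frac{(\lambda X)^r}{r!}\Big]\Big|\le\sum_{u\ge2}\frac{(2\lambda)^u}{u!}\big|\mathbb E[\sigma X^u]\big|\le\sum_{u\ge L+2}\frac{(L/8)^u}{u!}\le\sum_{u\ge L+2}\Big(\frac e8\Big)^u\le e^{-L}.$$
Summing over the $M$ rooms gives at most $1/20$.

The two laws of the original data are thus within $1/10+1/10+1/20=1/4$ of each other. Every estimator then satisfies $\mathbb P_+(\hat\theta\le0)+\mathbb P_-(\hat\theta>0)\ge3/4$. By (4), its two Bayes risks sum to at least $(3/4-1/5)\Delta$. This proves part (a).

### B.4 Sampling error

Use only the states $s_0,\oplus,\ominus$. Under the two hypotheses, every $Q_i$ sends $s_0$ to $\oplus$ with probability $(1\pm\eta)/2$, and otherwise to $\ominus$. Take $\eta=\frac14\sqrt{\tau/(Nm)}$. Then $\theta^*=\pm\beta\eta/(1-\gamma)$.

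Each visit to $s_0$ contributes at most $4\eta^2$ to the Kullback–Leibler divergence. The expected number of visits is at most $2Nm/\tau$, so the divergence is at most $1/2$. Pinsker's inequality and the same testing argument prove part (b). ∎

## Appendix C. Proof of Theorem 2

Let $M=\lfloor(n-4)/2\rfloor\ge n/4$. The states are $s_0,\oplus,\ominus$, a further $Q_i$-absorbing state $\odot$, and $u_j,v_j$ for $j\in[M]$. The kernel $Q_i$ acts as follows.

- It sends $s_0$ to a uniformly chosen $u_j$.
- It sends $u_j$ to $v_j$ with probability $X_{ij}/2$, and otherwise to $\odot$.
- It sends $v_j$ to $\oplus$ with probability $(1+\delta\sigma_{ij})/2$, and otherwise to $\ominus$.

Under $\mathbb P_+$, the pairs $(X_{ij},\sigma_{ij})$ are i.i.d. from Lemma 3(b) with $L=k-1$. Under $\mathbb P_-$, all signs are reversed. Every agent-dependent entry of $Q_i$ lies in $[(1-\delta)/2,(1+\delta)/2]$, so Assumptions 1–3 hold.

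**Separation.** Let $\bar X_j$ and $\bar\sigma_j$ be the averages over agents. Then
$$(1-\gamma)\theta^*=\frac{\beta^3\delta}{2M}\sum_j\bar X_j\bar\sigma_j .$$
Since $\mathbb E[\sigma X]=0$, we have $\mathbb E_+[\bar X_j\bar\sigma_j]=(1-1/N)\,\mathbb EX\,\mathbb E\sigma\ge\frac13(\epsilon/12)^{k-1}$. Using $\beta\ge1/2$ and $\delta\ge\epsilon/3$ gives
$$\mathbb E_+\theta^*=-\mathbb E_-\theta^*\ge\frac{(\epsilon/12)^k}{12(1-\gamma)}.$$

**Indistinguishability.** For each agent, draw in advance $m$ uniform indices to be used at its successive departures from $s_0$. Let $\mathcal E$ be the event that no agent's list contains any index $k$ or more times. This event is independent of the parameters, and
$$\mathbb P(\mathcal E^c)\le N\binom mkM^{1-k}\le\frac1{k!}\le\frac12.$$

Fix lists in $\mathcal E$. Up to a factor that does not involve the parameters, the probability of given trajectories is a product over pairs $(i,j)$ of terms
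$$X_{ij}^{r}(2-X_{ij})^{r'}(1+\delta\sigma_{ij})^{t}(1-\delta\sigma_{ij})^{t'},\qquad r+r'\le k-1,\quad t+t'\le r.$$
Since $\sigma_{ij}^2=1$, the part of this term that is odd in $\sigma_{ij}$ is a multiple of $\sigma_{ij}X_{ij}^r(2-X_{ij})^{r'}$. It vanishes unless $r\ge1$, so it has mean zero by Lemma 3(b). On $\mathcal E$, the data therefore has exactly the same law under both priors.

**Conclusion.** After clipping, we may assume that $\hat\theta$ is bounded. Then $\mathbb E_+[\hat\theta\mathbf 1_{\mathcal E}]=\mathbb E_-[\hat\theta\mathbf 1_{\mathcal E}]$, and so
$$\mathbb E_+|\hat\theta-\theta^*|+\mathbb E_-|\hat\theta-\theta^*|\ge\mathbb E_+[(\theta^*-\hat\theta)\mathbf 1_{\mathcal E}]+\mathbb E_-[(\hat\theta-\theta^*)\mathbf 1_{\mathcal E}]=2\,\mathbb P(\mathcal E)\,\mathbb E_+\theta^*.$$
One of the two risks is therefore at least $\frac12\mathbb E_+\theta^*$. ∎

## Appendix D. Analysis of averaging

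### D.1 Proof of Proposition 1

Let $\varrho=1/(2\tau)$ and write $P_i=\varrho\mathbf 1e_{s_0}^\top+(1-\varrho)Q_i$. Let $\bar Q=\frac1N\sum_iQ_i$ and $\eta=2\epsilon$. Since $P_j(s,s_0)\ge2\varrho$, Assumption 1 gives $|Q_i-Q_j|\le\eta Q_j$. Hence $|Q_i-\bar Q|\le\eta\bar Q$, and likewise $|P_i-\bar P|\le\eta\bar P$.

To sample from $F_i$, draw a geometric length $\ell\ge1$ with mean $2\tau$. Take $\ell-1$ steps of $Q_i$ from $s_0$ and then one step of $P_i$, and keep the last transition. The same procedure with $\bar Q$ and $\bar P$ samples from $\bar F$.

Fix $\ell$ and work under the virtual path law. Let $Z_{i,r}$ be agent $i$'s likelihood ratio after $r$ steps. Then $Z_{i,r+1}=Z_{i,r}(1+\xi_{i,r})$, where $\xi_{i,r}$ is a martingale difference with $|\xi_{i,r}|\le\eta$ and $\sum_i\xi_{i,r}=0$. In particular, $\mathbb E(Z_{i,r}-1)^2\le(1+\eta^2)^r-1$.

The average $\bar Z_r$ is a martingale with increments $\frac1N\sum_i(Z_{i,r}-1)\xi_{i,r}$. If $\eta^2\ell\le1$, this gives
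$$\mathbb E(\bar Z_\ell-1)^2\le\sum_{r<\ell}\eta^2\big((1+\eta^2)^r-1\big)\le\sum_{r<\ell}2\eta^4r\le\eta^4\ell^2.$$
If $\eta^2\ell>1$, we use $\mathbb E|\bar Z_\ell-1|\le2$. In both cases $\mathbb E|\bar Z_\ell-1|\le2\eta^2\ell$. Averaging over $\ell$ gives $16\epsilon^2\tau$.

The second claim follows because each sampled TD direction has norm at most $1+2\|\theta\|$. ∎

### D.2 Proof of Theorem 3

Let $g$ take values in a Euclidean unit ball, and write $g_t=g(S_t,S_{t+1})$ for agent $i$. For $t\ge\lfloor m/2\rfloor$,
$$\|\mathbb Eg_t-\mathbb E_{F_i}g\|\le2\beta^t\le4e^{-m/(2\tau)}\le4\sqrt{\tau/(Nm)}.$$
The last step uses $m\ge2\tau\log N$ and $e^{x/2}\ge x$.

For $u>t$, contraction gives $|\mathbb E\langle g_t-\mathbb Eg_t,\ g_u-\mathbb Eg_u\rangle|\le4\beta^{u-t-1}$. The agents are independent, so the pooled average has variance at most $C\tau/(Nm)$.

Add the bias from Proposition 1. Applying the result to $\bar b$, and to $\bar A/2$ in Frobenius norm, and then using (1) proves the theorem. ∎

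## Appendix E. Analysis of debiasing

### E.1 Proof of Lemma 1

Fix a row and abbreviate $x_i=x_{i,t}(s)$. By the binomial theorem, for $j\ge1$ that row of $E_{t,j}$ equals
$$\frac1N\sum_i\frac{x_i}{\kappa_t}\Big(1-\frac{x_i}{\kappa_t}\Big)^j(P_i-B_t).$$
This expression vanishes at $j=0$. Summing the geometric series therefore gives $\bar P=\sum_{j\ge0}E_{t,j}$.

Each row of $B_t$ is a convex combination of the agents' rows, so $|P_i-B_t|\le\epsilon B_t$. Thus, for $j\ge1$,
$$|E_{t,j}|\le\epsilon\alpha_t^jB_t,\qquad\alpha_t=1-\kappa_t^{-2}.$$
The numbers $\alpha_t$ increase with $t$, and they satisfy $\alpha_t<1$ and $\alpha_t\le2\epsilon t$.

Each row of $B_u$ puts mass at most $\beta$ outside $s_0$. Expanding every factor of $z(g)$ shows that we may take
$$e_{\ell,k}=\tau\beta^\ell+\sum_{t<\ell}\beta^t\sum_{j\ge k-1}c_{t,j},\qquad\text{where}\quad\sum_{j\ge0}c_{t,j}\zeta^j=\Big(1+\frac{\epsilon\alpha_t\zeta}{1-\alpha_t\zeta}\Big)^{t+1}.$$
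The series converges at $\zeta=1$. Letting $k\to\infty$ and then $\ell\to\infty$ shows that $e_k\to0$.

Now take $\ell=\lfloor1/(4\epsilon)\rfloor$. The inner sum vanishes for $t=0$. For $1\le t<\ell$, evaluate the series at $\zeta=1/(2\alpha_t)\ge1$ to obtain
$$\sum_{j\ge k-1}c_{t,j}\le(2\alpha_t)^{k-1}\big((1+\epsilon)^{t+1}-1\big)\le(4\epsilon t)^{k-1}\cdot2\epsilon(t+1).$$
Also $\beta^\ell\le2e^{-1/(4\epsilon\tau)}\le2\,k!\,(4\epsilon\tau)^k$. Summing over $t$ gives $e_k\le C_{k,\tau}\epsilon^k$. ∎

### E.2 Proof of Lemma 2

We use the bound $\mathbb E[1/(Y+1)]\le\min\{1,1/\Lambda\}$ throughout.

**Case $\lambda\ge1$.** Let $\psi(y)=y/(y+\lambda)$. Then $0\le1-w\le\min\{1,\lambda/\Lambda\}$. The Poisson Poincaré inequality states that $\operatorname{Var}\psi(Y)\le\Lambda\,\mathbb E(\psi(Y+1)-\psi(Y))^2$. It gives
$$\operatorname{Var}\psi(Y)\le\Lambda\,\mathbb E\frac1{(Y+1+\lambda)^2}=\mathbb E\frac{Y}{(Y+\lambda)^2}.$$
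The second term of $v$ equals this last expression. Hence $v\le2\,\mathbb E[1/(Y+\lambda)]\le4/(\lambda+\Lambda)$.

**Case $\lambda<1$.** Let $L=\lceil1/\lambda\rceil\ge2$, and let $\mathsf L(x)=\sum_{j=0}^L\binom Lj(-x)^j/j!$ be the Laguerre polynomial of degree $L$. It satisfies
$$x\mathsf L''+(1-x)\mathsf L'+L\mathsf L=0,\qquad|\mathsf L^{(j)}(x)|\le\binom Lje^{x/2}\quad(x\ge0).$$
The inequality is the classical bound for generalized Laguerre polynomials (Abramowitz and Stegun, 1964, 22.14.13).

Set $U=\mathsf L''/\binom L2$ and $\psi(j)=1-U^{(j)}(0)$. Then $\psi(0)=0$, $|\psi-1|\le2^L$, and $\psi(j)=1$ for $j>L$. Taylor's formula gives $1-w(\Lambda)=e^{-\Lambda}U(\Lambda)$. The two displayed facts then yield
$$|1-w(\Lambda)|\le\min\Big\{1,\ \frac{2(2+\Lambda)e^{-\Lambda/2}}{(L-1)\Lambda}\Big\}\le\min\Big\{1,\frac{8\lambda}{\Lambda}\Big\}.$$
Finally, $\mathbb P(Y\le L)\le(L+1)\,\mathbb E[1/(Y+1)]$, so
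$$v\le\big(4^L(L+1)+2(1+2^L)^2\big)\,\mathbb E\frac1{Y+1}\le\frac{Ce^{C/\lambda}}{\lambda+\Lambda}.\qquad∎$$

### E.3 Estimating a product of blocks

**Lemma 4.** Assume the hypotheses of Theorem 4. Fix $t$, and let each $W_u$ be a block at time $u$ of degree $r_u$, with $\sum_{u\le t}r_u\le k-2$. Then the procedure of Section 4.2 estimates $\langle W_0,\dots,W_t\rangle_g$ with error tending to zero in probability, uniformly over instances and over $|g|\le1$.

*Proof.* In this proof, $C$ may depend on $t$, $k$ and the fixed parameters. The symbol $\lesssim$ hides factors $n^{o(1)}$. Write $\chi=\max\{1,n/m\}$, and let $W^\dagger$ denote $W$ with column $s_0$ set to zero. Note that $p_{u+1}=p_uB_u^\dagger$.

**Parameter selection.** At most $H=2(t+1)+k$ batches are needed. Set
$$m_0=\frac m{4H\tau},\qquad A_n=\min\Big\{\log n,\sqrt{\frac{Nm_0\log n}{n}}\Big\},\qquad\lambda=\frac{Nm_0}{A_nn}.$$
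The number of excursions that an agent completes stochastically dominates $\mathrm{Bin}(m,1/\tau)$. By Chernoff bounds, some agent runs out of excursions with probability at most $2Ne^{-cm/\tau}\to0$. We may therefore analyze the procedure on infinite trajectories.

The counts $Y(i,s')$ at state $s$ are then Poisson with means $m_0p_{i,u}(s)P_i(s,s')$. They are independent over $(i,s,s')$ and over batches. Hence all rows of all the matrices $\hat W_u$ are independent.

The total count at $s$ has mean $\Lambda=Nm_0p_u(s)$. Write $v_u(s)=v(\Lambda)$. We have $A_n\to\infty$, $A_n\le\log n$ and $\lambda\log n\to\infty$. Thus $e^{C/\lambda}=n^{o(1)}$, and Lemma 2 gives
$$v_u(s)\lesssim1,\qquad Nv_u(s)\lesssim\chi,\qquad p_u(s)v_u(s)\lesssim\frac1{Nm}.\tag{5}$$

**One row.** Fix $u$ and $s$, and let $q(i,s')=x_{i,u}(s)P_i(s,s')/N$. Given $Y$, the counts are multinomial with probabilities $q$. Therefore $\mathbb E\hat q=wq$, and for every deterministic function $\varphi(i,s')$,
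$$\operatorname{Var}\Big(\sum\hat q\,\varphi\Big)\le v\sum q\,\varphi^2.\tag{6}$$
The row of $\hat B_{u,r}$ has mean $w^{r+1}B_{u,r}$, and the row of $\hat B'_{u,r}$ has mean $w^{r+2}B'_{u,r}$. Entrywise in row $s$, it follows that
$$|W_u|+|\mathbb E\hat W_u|\le CB_u,\qquad|\mathbb E\hat W_u-W_u|\le C\min\{1,\lambda/\Lambda\}B_u.\tag{7}$$

For any function $f$ on $\mathcal S$, (5) and (6) give
$$\mathbb E\Big(N\sum_{s'}\hat q(i,s')f(s')\Big)^2\le C(1+Nv)\,P_if^2(s)\lesssim\chi\,P_if^2(s).\tag{8}$$
By the Efron–Stein inequality, $\operatorname{Var}(\hat B_{u,r}f(s))$ is at most the sum, over its $r+1$ batches, of the expected variance given the other batches. The estimator is linear in each batch. Apply (6) to that batch and (8) to the other $r$ independent factors. Each summand is then $\lesssim v\chi^rB_uf^2(s)$.

For $\hat B'_{u,r}$, use the identity $\operatorname{Var}(XX')=\operatorname{Var}(X)\,\mathbb EX'^2+(\mathbb EX)^2\operatorname{Var}(X')$ for independent factors, together with $v\lesssim1$. For both kinds of block, we obtain
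$$\operatorname{Var}\big(\hat W_uf(s)\big)\lesssim\chi^{r_u}v_u(s)\,B_uf^2(s).\tag{9}$$

**Bias of the product.** The mean of the product is the product of the means. Replace the factors one at a time, using (7) and $p_{u+1}=p_uB_u^\dagger$. The bias is at most
$$C\sum_{u\le t}\ \sum_{s:\,p_u(s)>0}p_u(s)\frac{\lambda}{Nm_0p_u(s)}\le\frac{C}{A_n}\to0.$$

**Variance of the product.** Define the row vectors $y_0=e_{s_0}^\top$ and $y_{u+1}=y_u\hat W_u^\dagger$. Let
$$V_u=\sum_sv_u(s)\,\mathbb E\,y_u(s)^2.$$
Reveal the matrices in order. For $j<u$, the $j$-th martingale increment of $y_uf$ is $y_j(\hat W_j^\dagger-\mathbb E\hat W_j^\dagger)f_j$, where $f_j=\mathbb E\hat W_{j+1}^\dagger\cdots\mathbb E\hat W_{u-1}^\dagger f$. By (7) and Jensen's inequality, $f_j^2\le CB_{j+1}\cdots B_{u-1}f^2$. Independence of the rows and (9) give
$$\operatorname{Var}(y_uf)\lesssim\sum_{j<u}\chi^{r_j}\sum_sv_j(s)\,\mathbb E\,y_j(s)^2\,\big(B_j\cdots B_{u-1}f^2\big)(s).$$

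Sum this bound over the indicator functions $f$ of all states. Since the matrices $B_j$ are stochastic,
$$\sum_s\operatorname{Var}y_u(s)\lesssim\sum_{j<u}\chi^{r_j}V_j.$$
Also $|\mathbb Ey_u|\le Cp_u$ by (7). Using (5), we conclude that
$$V_u\lesssim\frac1{Nm}+\sum_{j<u}\chi^{r_j}V_j .$$
Induction over the fixed number of steps gives $V_u\lesssim\chi^{r_0+\dots+r_{u-1}}/(Nm)$.

Apply the same martingale decomposition to the final estimate, taking $f=g(s,\cdot)$ in row $s$ of the last matrix. Its variance is
$$\lesssim\sum_{u\le t}\chi^{r_u}V_u\lesssim\frac{\chi^{k-2}}{Nm}\le n^{-\eta}.$$
Both the bias and the variance tend to zero. ∎

### E.4 Proof of Theorem 4

Fix $\ell$. The quantity $z^{\ell,k}(g)$ is a fixed finite linear combination, with known coefficients, of products of blocks of total degree at most $k-2$. Lemmas 1 and 4 give an estimate with $|\hat z(g)-z(g)|\le e_{\ell,k}+o_P(1)$, uniformly over instances. Since $|z(g)|\le z(1)$ and $z(1)\ge1$,
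$$\Big|\frac{\hat z(g)}{\max\{1,\hat z(1)\}}-\mathbb E_{\bar F}\,g\Big|\le2e_{\ell,k}+o_P(1).$$

Apply this bound to each entry of $\bar b$ and of $\bar A/2$. By (1), the error of $\hat\theta$ is at most $12d\,e_{\ell,k}/\nu^2+o_P(1)$. The error never exceeds $2/\nu$, so the same bound holds in expectation with $o(1)$ in place of $o_P(1)$. Taking the infimum over $\ell$ completes the proof. ∎
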